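# Approximating the Clique and VarMC Flow Bounds for Graph Bisection in Time $m^{3/2+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized approximation scheme for two multicommodity flow bounds on the bisection width: the fractional clique embedding bound, which is the linear program of Leighton and Rao, and the stronger VarMC-bound. On undirected graphs with $n$ nodes, $m$ edges and polynomially bounded capacities, it approximates both within a factor $1+\epsilon$, with high probability, in time $m^{3/2+o(1)}$ for every $\epsilon\ge m^{-o(1)}$. For fixed $\delta>0$ and arbitrary $\epsilon$, the time is $O(m^{3/2+\delta}\epsilon^{-O(1/\delta)})$. Published schemes need time of order $mn$ or more. The result extends to concurrent flows with polynomially bounded demands of product form. The algorithm returns the value, the sender volumes and near-optimal dual lengths, but does not list the flow.

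## 1 Introduction

The bisection width of a graph is the least capacity of a cut that divides its nodes into two halves. Exact algorithms for this NP-hard problem depend on lower bounds that are both strong and cheap. On sparse graphs, multicommodity flows give strong bounds, because a demand that can be routed with low congestion forces every bisection to be large.

The classical choice is the uniform demand between all pairs of nodes [18]. N. Sensen [21] obtained the stronger *VarMC-bound* by letting the linear program decide how much each node sends. In [20], M. Sellmann, N. Sensen, and L. Timajev approximate this bound in time $O^*(m^2/\epsilon^2)$, where $O^*$ hides logarithmic factors, and use it to determine bisection widths that had been out of reach. A later exact algorithm, which handles far larger graphs with small bisections, uses combinatorial bounds instead [7].

Flow algorithms have improved since then, but the quadratic cost has remained. Building on [9, 10], A. Madry [19] reaches time $O^*((m+K)n/\epsilon^2)$ for $K$ demand pairs. J. Sherman [22] needs $O^*(mK/\epsilon)$ for $K$ commodities, and the algorithms in [4, 14, 17] are also proportional to $mK$. Both of our bounds have $n$ commodities even when the demands are grouped by source, so these running times are at least of order $mn$. The algorithm in [13] is close to linear in $m+K$, but it loses a large constant factor.

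We show that time $m^{3/2+o(1)}$ suffices for a factor $1+\epsilon$. This is a polynomial improvement whenever $m\le n^{2-\Omega(1)}$. For graphs of bounded degree, the time drops from $n^2$ to $n^{3/2+o(1)}$.

The gain comes from the product form of the demand. The pairs $(s,t)$ routed over a typical edge make up about a $1/m$ fraction of all pairs. Such a set splits into a part with thin rows and a part with thin columns, so about $\sqrt m$ sampled senders and $\sqrt m$ sampled receivers determine the loads of all edges. A similar splitting underlies the estimation of average degrees [12].

To use this, we need a near-optimal routing that is found in few rounds and can be evaluated from either end. We get one by weighting paths exponentially, as in [5, 8], in a graph of shortcuts. Shortcuts that preserve lengths up to $1+\epsilon$ and have low congestion are due to B. Haeupler, Y. Jiang, Y. Long, T. Saranurak, and S. Wang [14]. We need a variant that also returns dual lengths and the total load of all commodities, and we give a short proof of it. The proof combines ideas from hopsets and emulators [6, 23], the cut-matching game [16], and length-constrained expander decompositions [15]. The remaining congestion is removed by multiplicative weights, as in [10, 13].

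Section 2 recalls the bounds. Section 3 presents the approximation scheme and reduces its analysis to four lemmas, which are proved in Section 4.

## 2 Bounds on Graph Bisection

Let $G=(V,E)$ be connected and undirected, with positive integer capacities $u_e\le m^{O(1)}$. Let $\alpha$ and $\beta$ be probability distributions on $V$, given by integer weights of size $m^{O(1)}$, where $\beta$ is not concentrated on one node. The *product demand* asks every node $s$ to send $\alpha_s\beta_t$ units to every node $t$. We write $C(\alpha,\beta)$ for the least congestion of a fractional routing of this demand.

If $\beta$ is uniform and $n$ is even, every sender has half of its receivers on the other side of any bisection. The bisection width is therefore at least
$$\frac{1}{2\,C(\alpha,\beta)}.$$
For odd $n$, the factor $1/2$ becomes $\lfloor n/2\rfloor/n$. Uniform $\alpha$ gives the clique embedding bound, and the best $\alpha$ gives the VarMC-bound. Non-uniform $\beta$ covers graphs with node weights.

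## 3 Approximation of the Bounds

### 3.1 The LP-formulation

In the *fixed problem*, $\alpha$ is given and $C^*=C(\alpha,\beta)$. In the *variable problem*, $C^*=\min_\alpha C(\alpha,\beta)$. For lengths $l\ge0$ with distances $d_l$, put
$$\operatorname{vol}(l)=\sum_e u_el_e,\qquad \bar d_l(v)=\sum_t\beta_t\,d_l(v,t).$$
Let $D(l)=\langle\alpha,\bar d_l\rangle$ in the fixed problem and $D(l)=\min_v\bar d_l(v)$ in the variable problem. Linear programming duality gives
$$C(\alpha,\beta)=\max_{l\neq0}\frac{\langle\alpha,\bar d_l\rangle}{\operatorname{vol}(l)},\qquad C^*=\max_{l\ne0}\frac{D(l)}{\operatorname{vol}(l)}.\tag{1}$$
The triangle inequality gives
$$|\bar d_l(v)-\bar d_l(v')|\le d_l(v,v')\le\bar d_l(v)+\bar d_l(v'),\qquad \langle\beta,\bar d_l\rangle\le2\min_v\bar d_l(v).\tag{2}$$
The symbol $\mathbb E$ denotes the average over independent $s\sim\alpha$ and $t\sim\beta$.

### 3.2 The Approximation Scheme

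For $0<\epsilon<1$ and an integer $k\ge1$, let
$$Q=m^{1/k}(\log m/\epsilon)^k .$$

**Theorem 1.** *For both problems, a randomized algorithm uses $m^{3/2}Q^{O(1)}$ arithmetic operations and returns a number $C$, lengths $l$, and a distribution $\alpha^*$ (equal to $\alpha$ in the fixed problem). With probability at least $1-1/m$,*
$$\frac{C}{1+\epsilon}\le\frac{D(l)}{\operatorname{vol}(l)}\le C^*\le C(\alpha^*,\beta)\le C .$$
*The constant in the exponent of $Q$ does not depend on $k$ or $\epsilon$.*

Taking $k=\Theta(1/\delta)$ gives time $O(m^{3/2+\delta}\epsilon^{-O(1/\delta)})$. If $\epsilon\ge m^{-o(1)}$, letting $k$ grow slowly gives $m^{3/2+o(1)}$.

We may assume that $m$ is large and $Q\le m$, since otherwise the linear program can be solved exactly within the time bound. We also assume that $1/\epsilon$ is a large integer. Put
$$\eta=\lceil100\epsilon^{-6}\ln m\rceil^{-1},\qquad T=\lceil\log^4m\rceil,\qquad b=600T/\eta,\qquad L=b^{-k}.$$
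Then $1/L=Q^{O(1)}$.

The theorem follows from four lemmas, in which the capacities may have been scaled by a factor $m^{\pm O(1)}$. Each lemma holds with probability $1-m^{-c}$, for a constant $c$ of our choice. Every call uses fresh random bits, so we may assume that all calls succeed.

The first lemma estimates loads. Let $\omega$ be a random object that determines sets $S_a(\omega)\subseteq V$ for at most $M$ indices $a$, where $m\le M\le m^{O(1)}$. Put
$$g_a(s)=\Pr[s\in S_a(\omega)],\qquad x_a=\sum_s\alpha_sg_a(s).$$
A *row operation* takes a node $s$ and returns all $g_a(s)$. A *column operation* draws $\omega$ and returns all $\alpha(S_a(\omega))$. It also provides, in time $O^*(1)$ per query, membership tests for each $S_a(\omega)$ and samples from $\alpha$ restricted to that set.

**Lemma 1.** *With $O^*(\sqrt M/\eta^2)$ row and column operations and $O^*(M^{3/2}/\eta^2)$ further time, we can compute numbers $\hat x_a$ such that $x_a\le\hat x_a\le(1+\eta)x_a+\eta/M$ for all $a$.*

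The second lemma provides shortcuts that tolerate deletions. Call a network *fine* if it has at most $m'=3m/L$ nodes and edges in total, and every edge satisfies $u_e\ge\eta/m$ and $0<l_e\le L$. It need not be connected.

**Lemma 2.** *Given a fine network with $\operatorname{vol}(l)\le1$ and distributions $\alpha,\beta$, in time $m^{3/2}Q^{O(1)}$ we can compute a multiset $H$ of $mQ^{O(1)}$ paths of length at most $1$, called shortcuts. There are numbers $h,1/\zeta\in[1,Q^{O(1)}]$ for which the following holds.*

*a) Each edge $e$ lies on at most $Q^{O(1)}mu_e$ shortcuts. The endpoints and lengths of the shortcuts are explicit. Given weights on $H$, the resulting edge loads can be computed in time $mQ^{O(1)}$.*

*b) Given $X\subseteq H$ with $|X|\le\zeta m$, in time $mQ^{O(1)}$ we can compute lengths $l'\ge l$ and a node set $B$ with $\operatorname{vol}(l'-l)\le\eta$ and $\alpha(B)+\beta(B)\le\eta$. Any $s,t\notin B$ with $d_{l'}(s,t)\le1$ are joined by at most $h$ shortcuts from $H\setminus X$ of total $l$-length at most $d_{l'}(s,t)+\eta$.*

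The third lemma routes a fraction $p(s,t)$ of each demand and pays a penalty of $1$ per unit for the rest. The function $p$ is never written down.

**Lemma 3.** *Given $G$, $\alpha$, $\beta$ and $l>0$ with $\operatorname{vol}(l)\le1$, in time $m^{3/2}Q^{O(1)}$ we can compute lengths $l'\ge l$ with $\operatorname{vol}(l'-l)\le2\eta$, edge loads $0\le f\le Q^{O(1)}u$, and vectors $\mu,\nu\in[0,1]^V$. For some $p:V\times V\to[0,1]$,*

*a) $\langle w,f\rangle\ge\mathbb E[p\,d_w]$ for all lengths $w\ge0$,*

*b) $\langle l,f\rangle+\mathbb E[1-p]\le\mathbb E\min(1,d_{l'})+8\eta$,*

*c) $0\le\mu_s-\mathbb E_t[1-p(s,t)]\le\eta$ and $0\le\nu_t-\mathbb E_s[1-p(s,t)]\le\eta$ for all $s,t$.*

The fourth lemma removes the penalty and chooses the sender volumes.

**Lemma 4.** *There is a $\kappa=Q^{O(1)}$ such that, given $l>0$ with $\operatorname{vol}(l)=1$, in time $m^{3/2}Q^{O(1)}$ we can compute either*

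*(A) lengths $l'\ne0$ with $D(l')\ge(1-O(\epsilon))\operatorname{vol}(l')$, or*

*(B) a distribution $\alpha'$ (equal to $\alpha$ in the fixed problem) and loads $0\le f\le\kappa u$ with*
$$\langle l,f\rangle\le1+O(\epsilon),\qquad\langle w,f\rangle\ge(1-O(\epsilon))\langle\alpha',\bar d_w\rangle\ \text{ for all }w\ge0 .$$

```
1: u ← C·u,  ξ :≡ 1
2: repeat I = ⌈κ ln m / ε²⌉ times
3:     l_e ← ξ_e / (u_e · Σ ξ)   for all edges e
4:     call Lemma 4 with l
5:     if the outcome is (A) then return l'
6:     ξ_e ← ξ_e · (1 + ε f_e / (κ u_e))   for all edges e
7: return the average α* of the distributions α'
```
**Fig. 1.** Testing a guess $C$.

*Proof of Theorem 1.* Consider the test in Figure 1. If it stops in Line 5, then $l'$ shows that $C^*\ge(1-O(\epsilon))C$.

Otherwise, let $\bar f$ be the average of the loads. Each iteration multiplies $\sum_e\xi_e$ by $1+\epsilon\langle l,f\rangle/\kappa$. At the end, every edge therefore satisfies
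$$\exp\Big((1-\epsilon)\frac{\epsilon I\bar f_e}{\kappa u_e}\Big)\le\xi_e\le m\exp\Big((1+O(\epsilon))\frac{\epsilon I}{\kappa}\Big).$$
So $\bar f\le(1+O(\epsilon))u$ for the scaled capacities. Averaging (B) gives $\langle\alpha^*,\bar d_w\rangle\le(1+O(\epsilon))\operatorname{vol}(w)$ for all $w$. By (1), $C(\alpha^*,\beta)\le(1+O(\epsilon))C$ for the original capacities.

We have $m^{-O(1)}\le C^*\le1$. Test $O(\log m/\epsilon)$ guesses with consecutive ratios at most $1+\epsilon$, from below $C^*/2$ up to $2$. The smallest test ends in Line 5 and the largest in Line 7, so two consecutive tests end differently. Their outputs prove the theorem after rescaling $\epsilon$. ∎

### 3.3 Implementation Details

We use three known subroutines.

*Minimum cost flows.* An instance with $M$ arcs and integer data of $O(\log m)$ bits has an integral optimum that can be found in time $M^{1+o(1)}\log^{O(1)}m$ [1]. Shortest paths in the residual network give optimal node potentials $\pi$ in time $O^*(M^{3/2})$ [11]. The drop of $\pi$ along an arc is at most its cost if the arc is not saturated, and at least its cost if it carries flow.

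We model an edge $e=\{v,v'\}$ of cost $w_e>0$ by two opposite arcs, and call $y_e=\max(0,|\pi_v-\pi_{v'}|-w_e)$ its *toll*. The optimal flow is acyclic, and

(P) $\pi$ is 1-Lipschitz for $d_{w+y}$, only saturated edges have a positive toll, and $\pi$ drops by exactly $w_e+y_e$ along each edge that carries flow.

*The cut-matching game* [16]. On a set $K$ of even size, a randomized near-linear time strategy names a bisection in each round, and an opponent returns a perfect matching across it. Consider the walk that crosses the $j$-th matching in step $j$ with probability $1/2$ and otherwise stays put. After $O(\log^2|K|)$ rounds, with constant probability, the walk from each element ends at each element with probability at least $1/(2|K|)$.

The steps are doubly stochastic, so earlier or later matchings do not destroy this property. By independent repetition, $T$ rounds achieve it with high probability whenever $|K|\le m^{O(1)}$.

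*Average distances* (compare [3]). In time $O^*(m/\epsilon^2)$ we can compute $\tilde d$ with $\bar d_l\le\tilde d\le(1+\epsilon)\bar d_l$. Indeed, by (2) and Markov's inequality, the best node $o$ among $O(\log m)$ samples from $\beta$ has $\bar d_l(o)\le4\min\bar d_l$. Then $|d_l(v,t)-d_l(o,t)|\le5\bar d_l(v)$ for all $v,t$. Hoeffding's inequality applies to the average of this difference over $O(\log m/\epsilon^2)$ samples $t$.

Arithmetic operations, including exponentials and random draws, have unit cost. Guesses, sampled estimates and input lengths are rounded to polynomial precision, so that all minimum cost flow instances scale to integers of $O(\log m)$ bits.

## 4 Proofs of the Lemmas

### 4.1 Estimating the Loads

*Proof of Lemma 1.* Let $r=\lceil\sqrt M\rceil$, $\rho=\eta/1560$ and $r'=r/\rho^2$. We describe the estimate for one index $a$ and omit the subscript. All indices share the same rows and columns.

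Put $\psi(s)=(1-g(s))^r$ and split $x=x'+x''$, where
$$x'=\sum_s\alpha_sg(s)\psi(s),\qquad x''=\sum_s\alpha_sg(s)(1-\psi(s)).$$

Estimate $x'$ by the mean of $g\psi$ over $r'$ rows drawn from $\alpha$. Since $g\psi\le1/r$, the variance is at most $x/(rr')\le\rho^2x/M$. By Chebyshev's inequality, the error is at most $10\rho(x+1/M)$ with probability $0.99$.

For $x''$, draw columns $\omega_1,\dots,\omega_{r'}$ and consider
$$Y=\frac1{r'}\sum_j\alpha(S(\omega_j)),\qquad W=\frac1{r'}\sum_j\sum_{s\in S(\omega_j)}\alpha_s(1-\psi(s)).$$
Their means are $x$ and $x''$. Since $1-\psi\le rg$, each inner sum in $W$ is at most $rx$. The variance of $W$ is thus at most $rx^2/r'=\rho^2x^2$. With probability $0.98$, both $Y\le100x$ and $|W-x''|\le10\rho x$.

We know $Y$ but not $W$. If $Y=0$, then $W=0$. Otherwise, run the following trial.

1. Choose $j$ with probability proportional to $\alpha(S(\omega_j))$.
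2. Choose $s$ from $\alpha$ restricted to $S(\omega_j)$.
3. Draw $r$ fresh columns $\omega$, and declare success if $s\in S(\omega)$ for one of them.

The success probability is exactly $W/Y$. The frequency of success in $1/\rho^2$ independent trials is within $5\rho$ of it with probability $0.99$. We estimate $x''$ by $Y$ times this frequency. A trial costs $O^*(r)$ time per index, apart from the shared columns.

With probability $0.96$, the total error is at most $520\rho(x+1/M)=\frac\eta3(x+1/M)$. The median $\tilde x$ of $O(\log m)$ repetitions meets this bound for all indices with high probability. Return $\hat x=(\tilde x+\eta/(3M))/(1-\eta/3)$. ∎

### 4.2 Constructing the Shortcuts

*Proof of Lemma 2.* Place
$$2\Big\lceil1+\deg(v)+m'\big(\alpha_v+\beta_v+\sum_{e\ni v}u_el_e\big)\Big\rceil$$
*tokens* on each node $v$. Their total number $N$ satisfies $m\le N\le12m'$. Put
$$q=\lceil N^{1/k}\rceil,\qquad R_i=b^iL\ \ (0\le i\le k),\qquad\zeta=\frac{\eta L}{5q(q+T+1)} .$$
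In particular, $R_k=1$. A parameter $\kappa_0\ge1/\eta$ is fixed below.

We work in rounds with lengths $w$, starting from $w=l$. Distances refer to the current $w$, and $A(v,R)$ is the number of tokens within distance $R$ of $v$.

**Centres.** At the start of a round all nodes are uncovered. While an uncovered node $c$ exists, grow a shortest path tree from $c$ to find the least $i<k$ with
$$A(c,R_{i+1})\le qA(c,R_i).$$
Such an $i$ exists because $q^k\ge N$. Make $c$ a *centre of level $i$*, and let it cover all nodes within distance $2R_i$.

Its *core* $K_c$ consists of the tokens within distance $R_i$, and $U_c$ consists of those within distance $R_{i+1}/8$. Let $G_c$ be the subgraph induced by the nodes within distance $R_{i+1}/4$.

Cores of the same level are disjoint, so $\sum_c|K_c|\le kN$. Both the search from $c$ and the graph $G_c$ have size $O(q|K_c|)$.

A node lies in $G_c$ for at most $q$ centres of each level. To see this, suppose there are $j$ such centres. All their cores lie within distance $R_{i+1}$ of each of them. The one with the smallest core then satisfies $j|K_c|\le q|K_c|$.

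**Matching tokens.** Fix a centre $c$ of level $i$. Give each $\sigma\in U_c$ the budget $\lambda_\sigma=d_w(\sigma,c)+3R_i\le1$.

For $S\subseteq U_c$ and $S'\subseteq K_c$ with $|S|\le|S'|$, the procedure Match$(S,S')$ solves a minimum cost flow problem in $G_c$ with costs $w$ and capacities $\hat u_e=\lceil\kappa_0mu_e\rceil$. Each $\sigma\in S$ is a source of one unit. It has two arcs of infinite capacity: one of cost $0$ to its node, and one of cost $\lambda_\sigma$ to a common sink. If it uses the second, it is *dropped*. Each $\sigma'\in S'$ provides an arc of capacity $1$ and cost $0$ from its node to the sink.

Let the sink have potential $0$. The node of a routed token $\sigma$ then has potential at most $\lambda_\sigma$, and that of a dropped one has potential at least $\lambda_\sigma$. The node of a used token $\sigma'$ has potential at least $0$, and that of an unused one has potential at most $0$. By (P), the tolls $y$ satisfy:

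(M1) the flow path of a routed $\sigma$ has $(w+y)$-length at most $\lambda_\sigma$;

(M2) $\sum_e\hat u_ey_e\le|S|$;

(M3) if $\sigma$ is dropped and $\sigma'$ is unused, then $d_{w+y}(\sigma,\sigma')\ge\lambda_\sigma$.

Here (M2) follows by summing (M1), since tolls lie on saturated edges. Statement (M3) holds in the whole network, because a shorter path would stay within distance $\lambda_\sigma+R_i\le R_{i+1}/4$ of $c$, and hence inside $G_c$.

Each flow path *links* two tokens. We pair the dropped tokens with distinct unused ones by *void* links. At every centre we make the following calls.

(I) Split $U_c$ into at most $q$ groups of size at most $|K_c|$, and match each group into $K_c$.

(II) Play $T$ rounds of the cut-matching game on $K_c$, answering each bisection by Match.

Let $j_c$ be the largest number of tokens dropped in one call at $c$. If $\sum_cj_c\le\zeta m$, we stop and let $H$ consist of the flow paths of this round. Otherwise we add all tolls of this round to $w$ and begin a new round.

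**Number of rounds.** Consider
$$\Phi=\sum_\sigma\sum_{j=1}^{1/L}\ln A(\sigma,jL)\ \in\ [0,\,N\ln N/L].$$
Take a call that attains $j_c$. It leaves $j_c$ dropped tokens $\sigma$ and at least $j_c$ unused tokens $\sigma'$.

For each such $\sigma$, choose a multiple $R$ of $L$ in $[\lambda_\sigma-2R_i,\lambda_\sigma)$. Before the update, the ball of radius $R$ around $\sigma$ contains all of $K_c$. It lies within distance $R_{i+1}$ of $c$, so it holds at most $q|K_c|$ tokens. After the update it contains none of the unused $\sigma'$, by (M3).

Since $\ln A-\ln A'\ge(A-A')/A$, each lost triple $(\sigma,\sigma',R)$ contributes at least $1/(q|K_c|)$ to the decrease of $\Phi$. A triple is counted for at most $k$ centres, because $\sigma'$ lies in at most $k$ cores. By Cauchy–Schwarz, $\Phi$ decreases by at least
$$\frac1k\sum_c\frac{j_c^2}{q|K_c|}\ \ge\ \frac{(\zeta m)^2}{k^2qN}.$$
The number of rounds is thus $Q^{O(1)}$, independently of $\kappa_0$.

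By (M2), a round adds at most $(q+T)kN/(\kappa_0m)$ to the volume. We choose $\kappa_0=Q^{O(1)}$ so large that the final lengths satisfy $\operatorname{vol}(w-l)\le\eta L/4$. The flow instances have total size $mQ^{O(1)}$, which gives the running time.

**Part a).** An edge lies on at most $kq(q+T)\hat u_e$ shortcuts. Moreover, $\hat u_e\le2\kappa_0mu_e$ because $\kappa_0mu_e\ge1$.

To decompose a flow, visit the nodes in topological order and keep the tokens in balanced search trees. At each node, join the trees arriving on incoming edges and split off the required number of tokens for each outgoing arc. Lazy additions to whole trees give the path lengths. Repeating the same operations with subtree sums gives the edge loads for any weights. This takes logarithmic time per edge and token.

**Part b).** Call a link *broken* if it is void or belongs to $X$. At most $(q+T+1)\zeta m$ links are broken.

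A token of $K_c$ is *unsafe* at $c$ if its walk in game (II) crosses a broken link with probability at least $1/4$. These probabilities are computed by one backward pass over the matchings. Summed over all starting tokens, each link of the game is crossed with probability $1$. So each broken link accounts for at most four unsafe tokens.

A safe token reaches more than half of $K_c$ without broken links, since every endpoint has probability at least $1/(2|K_c|)$. Hence two safe tokens are joined by at most $2T$ unbroken links. By (M1), each of these has length at most $4R_i$.

A token is *spoiled* if, at some centre, its link from (I) is broken or leads to an unsafe token. At each centre, a core token receives at most $q$ links from (I). The number of spoiled tokens is thus at most $5q(q+T+1)\zeta m=\eta Lm$.

Let $B$ consist of the nodes whose tokens are all spoiled, and let $E_B$ be the set of edges touching $B$. By the choice of the tokens,
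$$\alpha(B)+\beta(B)+\sum_{e\in E_B}u_el_e\le\eta L/2 .$$
Define
$$l'=w+\frac{w-l+l\cdot1_{E_B}}{L}.$$
Then $\operatorname{vol}(l'-l)\le\eta$.

Let $P$ be an $l'$-shortest path between $s,t\notin B$, with $l'(P)\le1$. Then $(w-l)(P)\le L$ and $l(P\cap E_B)\le L$. Consequently, the part of $P$ between consecutive nodes outside $B$ has $w$-length at most $2L$.

We follow $P$ in jumps, starting at $s$. Suppose we are at $v\notin B$, which is covered by a centre $c$ of level $i$. Jump to the last node $v'\notin B$ of $P$ with $w(P[v,v'])\le R_{i+1}/16$. The tokens of $v$ and $v'$ lie in $U_c$, and each of the two nodes has an unspoiled token. So they are joined by at most $2T+2$ shortcuts outside $X$, of total $w$-length at most
$$5R_i+8TR_i+\big(w(P[v,v'])+5R_i\big)\le w(P[v,v'])+18TR_i .$$

Unless $v'=t$, we have $w(P[v,v'])\ge R_{i+1}/16-2L\ge bR_i/32$. The excess terms $18TR_i$ therefore sum to at most $576T/b$ over all jumps but the last. The last jump adds at most $18T/b$, so the total excess is at most $\eta$. There are at most $32/(bL)+1\le1/L$ jumps. Since $l\le w\le l'$, the claim holds with $h=(2T+2)/L$. ∎

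### 4.3 Routing with a Penalty

*Proof of Lemma 3.* **Reduction to a fine network.** Delete the edges with $l_e>1$ or $u_e<\eta/m$. In the output $l'$, the edges of the second kind are lengthened by $1$, which adds at most $\eta$ to the volume. Deleted edges then have no influence on $\min(1,d_{l'})$, and they get load $0$.

Subdivide every other edge into $1/L$ equal pieces of the same capacity. At the end, such an edge receives the sum of the lengths of its pieces and the minimum of their loads. This preserves b). It preserves a) because $w_e$ can be placed on the piece of least load. We may thus apply Lemma 2.

**The routing.** Form a layered acyclic graph on $V\times\{0,\dots,h\}$. Between consecutive layers, each shortcut gives an arc in either direction, and each node gives an *idle* arc of length $0$. Let $M\ge m$ bound the size of this graph, so that $M=mQ^{O(1)}$. Each non-idle arc $a$ has a price $z_a$, initially $0$.

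The *options* of a pair $(s,t)$ are the paths from $(s,0)$ to $(t,h)$, at cost $l+z$, and *refusal*, at cost $1$. Let $\Delta(s,t)\in[0,1]$ be the least cost of an option, and let $\tau=\eta/(h\ln2M)$. The pair chooses each option with probability $e^{-\mathrm{cost}/\tau}/Z(s,t)$, where $Z(s,t)$ is the normalizing sum.

There are at most $(2M)^h$ options, so $\phi=-\tau\ln Z$ lies in $[\Delta-\eta,\Delta]$. The expected cost equals $\phi$ plus $\tau$ times the entropy of the choice. It is therefore at most $\Delta+\eta$.

Let $x_a$ be the probability that a random pair uses the arc $a$. We check that Lemma 1 applies, with operations that take time $O^*(M)$. Give $a$ the weight $e^{-(l(a)+z_a)/\tau}$, and give a path the product of its arc weights.

*Rows.* Given $s$, a forward pass computes the total weight of the paths from $(s,0)$ to each node, and hence all $Z(s,t)$. A backward pass starts from the values $\beta_t/Z(s,t)$. The product of the forward value at the tail of $a$, the weight of $a$, and the backward value at its head is $g_a(s)$. This is the accumulation scheme of [2, 8].

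*Columns.* Draw $t\sim\beta$ and compute the total weight of the paths from each node to $(t,h)$. Every other node that reaches $(t,h)$ picks one outgoing arc, with probability proportional to the weight of the paths starting with it. Every sender $s$ refuses with probability $e^{-1/\tau}/Z(s,t)$.

The chosen arcs form a tree, and each sender's option has the correct distribution. Let $S_a(\omega)$ be the set of non-refusing senders whose tree path contains $a$. It is an interval in depth-first order, so prefix sums answer the required queries.

**The prices.** Put $\theta=8h/(\eta\zeta m)\ge1/M$ and repeat the following. Compute $\hat x$ by Lemma 1, and let $J$ be the set of non-idle arcs with $\hat x_a>\theta$. If $\hat x(J)\le\eta$, stop. Otherwise raise every price on $J$ by $\tau/h$.

On $J$ we have $x_a\ge\hat x_a/2$. Let $j\le h$ count the arcs of $J$ in the random option of a given pair. The price increase raises $\phi$ for this pair by
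$$-\tau\ln\big(\text{mean of }e^{-j/h}\big)\ \ge\ \frac{\tau}{2h}\,(\text{mean of }j).$$
So $\mathbb E\phi$ grows by at least $\frac\tau{4h}\hat x(J)$.

Since $\mathbb E\phi$ stays in $[-\eta,1]$, the sum of $\frac\tau h\hat x(J)$ over all price increases is at most $8$. Hence there are $Q^{O(1)}$ iterations, and the final prices satisfy $\theta\sum_az_a\le8$.

Let $X$ consist of the shortcuts that have an arc of price above $\eta/h$. Then $|X|\le\zeta m$, and Lemma 2b) gives $l'$ and $B$. For $s,t\notin B$ we obtain $\Delta\le\min(1,d_{l'})+2\eta$. Averaging over all pairs yields
$$\sum_ax_a\,l(a)+\Pr[\text{refusal}]\le\mathbb E\Delta+\eta\le\mathbb E\min(1,d_{l'})+4\eta.\tag{3}$$

**The output.** Let $p(s,t)$ be the probability that the pair chooses a path avoiding the final set $J$. Give each shortcut the sum of $\hat x_a$ over its arcs outside $J$, and let $f$ be the resulting edge loads. A shortcut gets at most $2h\theta$, so Lemma 2a) gives $f\le Q^{O(1)}u$. Part a) holds because $\hat x\ge x$.

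For b), we have $\mathbb E[1-p]\le\Pr[\text{refusal}]+\eta$. Since all arcs have length at most $1$, we also have
$$\langle l,f\rangle\le(1+\eta)\sum_ax_al(a)+\eta\le\sum_ax_al(a)+3\eta .$$
Together with (3), this proves b).

Finally, two passes compute $p(s,\cdot)$ for a given $s$, or $p(\cdot,t)$ for a given $t$. By Hoeffding's inequality, $O(\log m/\eta^2)$ samples on each side give the estimates in c). ∎

### 4.4 Completing the Routing

*Proof of Lemma 4.* Put $\Lambda=\epsilon^{-2}$. A *pass* starts from a sender distribution $\alpha$ and lengths $l_0\ge l$ of volume at most $3/2$. It has three steps.

**Step 1.** Round $l_0$ up to multiples of $\eta/\sum_eu_e$. Apply Lemma 3 to $l_0/\Lambda$ and scale the lengths back. This gives $l_1\ge l_0$, loads $f_1$, and $\mu,\nu,p$. From Lemma 3b) and $8\eta\Lambda\le\epsilon$ we get
$$\langle l,f_1\rangle\le\mathbb E[p\min(\Lambda,d_{l_1})]+\epsilon,\qquad\mathbb E[1-p]\le\epsilon^2\big(\mathbb E\min(\Lambda,d_{l_1})+\epsilon\big).\tag{4}$$

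**Step 2.** Put $\gamma_v=\alpha_v\mu_v+\beta_v\nu_v$ in the fixed problem and $\gamma_v=\beta_v\nu_v$ in the variable problem. Let $\Gamma=\sum_v\gamma_v$. In both cases, (2) gives $\langle\gamma,\bar d_w\rangle\le3D(w)$ for all $w$.

Compute a single-commodity minimum cost flow from the supplies $\gamma$ to the demands $\Gamma\beta$, with costs $l_1$ and capacities $u/\eta$. If there is no feasible flow, we find a violated cut $(S,V\setminus S)$. The indicator $y$ of its edges satisfies
$$\operatorname{vol}(y)/\eta<\gamma(S)-\Gamma\beta(S)\le\langle\gamma,\bar d_y\rangle\le3D(y),$$
and we return $y$ as outcome (A).

Otherwise, let $f_2$ be the edge loads of the flow and $y$ its tolls. Put $l'=l_1+y$. By (P),
$$\langle l_1,f_2\rangle+\frac{\operatorname{vol}(y)}\eta=\sum_{v,t}\gamma_v\beta_t(\pi_v-\pi_t)\le\langle\gamma,\bar d_{l'}\rangle\le3D(l').\tag{5}$$
For any $w\ge0$, the function $\bar d_w$ is 1-Lipschitz for $d_w$. Following the flow and using (2), we therefore get
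$$\langle\gamma,\bar d_w\rangle\le\langle w,f_2\rangle+\Gamma\langle\beta,\bar d_w\rangle\le\langle w,f_2\rangle+2\Gamma\min_v\bar d_w(v).\tag{6}$$

**Step 3.** Compute estimates $\tilde d$ of $\bar d_{l'}$ as in Section 3.3. If the resulting estimate of $D(l')$ is at least $\operatorname{vol}(l')$, return $l'$ as outcome (A). Otherwise $D(l')<\operatorname{vol}(l')$, and (5) gives $\operatorname{vol}(y)\le3\eta\operatorname{vol}(l')$. In this case the whole pass has added at most $10\eta\Lambda$ to the volume.

From now on, assume that no pass returns (A). For the last pass, write $f=f_1+f_2$, $d=d_{l'}$ and $\bar d=\bar d_{l'}$. Clearly $f\le Q^{O(1)}u$.

**The fixed problem.** Make one pass from $l$. Then $D=D(l')\le1+\epsilon$, so (4) gives $\mathbb E[1-p]=O(\epsilon^2)$ and $\Gamma=O(\epsilon)$. By (4), (5) and Lemma 3c),
$$\langle l,f\rangle\le\mathbb E\big[p\,d(s,t)+(1-p)(\bar d(s)+\bar d(t))\big]+O(\epsilon).$$
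By (2), $\bar d(s)+\bar d(t)\le d(s,t)+2\sqrt{\bar d(s)\bar d(t)}$. Since $s$ and $t$ are independent, $\mathbb E[\bar d(s)\bar d(t)]\le2D^2$. Cauchy–Schwarz now gives
$$\langle l,f\rangle\le D+2\sqrt{2D^2\,\mathbb E[1-p]}+O(\epsilon)\le1+O(\epsilon).$$

For any $w\ge0$, we use (2), Lemma 3 and (6) to obtain
$$\mathbb E\,d_w\le\mathbb E[p\,d_w]+\langle\gamma,\bar d_w\rangle\le\langle w,f\rangle+2\Gamma\,\mathbb E\,d_w .$$
This is outcome (B).

**The variable problem.** Maintain a set of *active* senders, initially $V$. Make a pass from the current lengths, with $\alpha$ uniform on the active senders. Then deactivate every sender $s$ with $\tilde d(s)>1$. Repeat with the lengths $l'$ until no sender is active, or until a pass deactivates at most an $\epsilon^3$ fraction of the active senders.

There are at most $1+\epsilon^{-3}\ln n$ passes, so the volume stays below $1+\epsilon$. If no sender is active, then $D(l')\ge1/(1+\epsilon)$ because lengths only grow. This is outcome (A).

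Otherwise, in the last pass $\bar d(s)\le1$ holds for all senders outside a set of $\alpha$-measure at most $\epsilon^3$. It follows that $\langle\beta,\bar d\rangle\le2$ and $\mathbb E\min(\Lambda,d)\le1+\epsilon$. Again $\mathbb E[1-p]=O(\epsilon^2)$ and $\Gamma=O(\epsilon)$, and
$$\langle l,f\rangle\le\mathbb E\big[p\min(\Lambda,d(s,t))+(1-p)\bar d(t)\big]+O(\epsilon).$$
If $\bar d(s)\le1$, then $\bar d(t)\le d(s,t)+1$, so the average of the bracket over $t$ is at most $1+\mathbb E_t[1-p]$. For any other sender, this average is at most $\Lambda+2$. Thus $\langle l,f\rangle\le1+O(\epsilon)$.

Let $\alpha'_s$ be proportional to $\alpha_s(1-\mu_s)$. These numbers sum to $1-O(\epsilon)$. For any $w\ge0$, we have $\bar d_w(t)\ge d_w(s,t)-\bar d_w(s)$, so Lemma 3 gives
$$\langle w,f_1\rangle+\langle\gamma,\bar d_w\rangle\ \ge\ \mathbb E\big[d_w(s,t)-(1-p)\bar d_w(s)\big]\ \ge\ (1-O(\epsilon))\langle\alpha',\bar d_w\rangle .$$
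Combining this with (6) and $\min_v\bar d_w(v)\le\langle\alpha',\bar d_w\rangle$ yields outcome (B). ∎

## 5 Conclusions

On undirected graphs with polynomially bounded capacities, the clique embedding bound and the VarMC-bound can be approximated within $1+\epsilon$ in time $m^{3/2+o(1)}$ for $\epsilon\ge m^{-o(1)}$. On sparse graphs, this is less than the cost of one shortest path tree per sender.

The result is asymptotic, and we have not implemented the algorithm. A branch&bound search that uses it would be correct with high probability rather than with certainty. The theorem does not cover the MVarMC formulation of [21], or the extra commodities that the branching rule of [20] introduces. We do not know whether the exponent $3/2$ can be lowered.
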